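# A Short Proof of the Sample Complexity Bounds for Linear Constrained MDPs with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted linear constrained Markov decision processes (CMDPs) with a generative model, feature dimension $d$, effective horizon $H$ and Slater constant $\zeta$. Liu, Yang and Vaswani (2025) showed that $\tilde O(d^2H^4/\varepsilon^2)$ samples suffice to find an $\varepsilon$-optimal policy that violates the constraint by at most $\varepsilon$, and that $\tilde O(d^2H^6/(\varepsilon^2\zeta^2))$ suffice for no violation. We prove both bounds in two short steps. First, bisection reduces a CMDP to logarithmically many unconstrained problems, with no regret analysis or strong duality. Second, one recursion and one lemma handle both planning and policy evaluation. The only outside tools are the Azuma–Hoeffding inequality and the contraction property of Bellman operators. As a by-product, the reduction can be combined with a known minimax-optimal MDP solver, which removes a factor of $H$ from both bounds for small $\varepsilon$.

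## 1. Introduction

A constrained Markov decision process (Altman, 1999) asks for a policy that maximizes one expected return while keeping a second above a threshold. Access to a generative model removes the need to explore and isolates the statistical cost of the constraint. For tabular CMDPs, Vaswani et al. (2022) determined this cost under *relaxed feasibility*, which tolerates a small violation, and *strict feasibility*, which tolerates none.

Liu, Yang and Vaswani (2025), henceforth LYV, extended the upper bounds to linear CMDPs. Theirs is the only proof of these bounds that we know. It runs projected gradient descent on a Lagrange multiplier, and converts the dual regret into a guarantee through strong duality and three imported lemmas. It then analyzes least-squares mirror descent value iteration (`LS-MDVI`) and, separately, a policy evaluation method (`LS-PE`). Gradient descent takes polynomially many steps, so all the steps must share one data set.

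With a single constraint, however, the dual problem is a search on an interval. Logarithmically many steps suffice, and each step can afford its own data. This leads to the following contributions.

**(1) An elementary reduction.** In Section 3 we bisect on the weight $w\in[0,1]$ in the reward $(1-w)r+wc$ and mix the two policies at the ends of the final interval. Theorem 1 gives the guarantees of LYV's meta-theorem from the same oracles, with smaller constants.

**(2) One lemma for both oracles.** In Section 4.2 we run value iteration by estimating its increments. These decay geometrically, so the accumulated noise, and hence the Bellman residual, is small (Lemma 2).

**(3) The main theorem.** In Section 4.3 we combine the two steps to obtain both sample complexity bounds (Theorem 3). The algorithm is simpler than LYV's. The assumptions, the range of $\varepsilon$, the non-adaptive sampling scheme and the type of output policy are the same.

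The complete proof is in Appendices A and B. The other two appendices are not needed for it. Appendix C improves the dependence on $H$, which LYV left open. Appendix D gives a short proof of their meta-theorem for their own gradient method. We do not revisit their lower bound.

## 2. Problem Formulation

A CMDP is a tuple $\langle\mathcal S,\mathcal A,P,r,c,b,\rho,\gamma\rangle$ with transition kernel $P$, rewards $r,c:\mathcal S\times\mathcal A\to[0,1]$, threshold $b\ge0$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Only $P$ is unknown. A query $(s,a)$ to the *generative model* returns an independent draw from $P(\cdot\mid s,a)$.

For a reward $g$ with values in $[0,1]$, let $V_g^\pi,Q_g^\pi$ be the discounted value functions of a policy $\pi$, and let $V_g^*,Q_g^*$ be the optimal ones. Write $V(\rho)=\mathbb E_{s\sim\rho}V(s)$ and
$$R(\pi)=V_r^\pi(\rho)\in[0,H],\qquad C(\pi)=V_c^\pi(\rho)\in[0,H].$$
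A *mixture* draws one of its component policies at time zero and follows it forever, so $R$ and $C$ are affine in the mixture weights.

Let $\pi^*$ maximize $R$ subject to $C\ge b$, and let $\pi^c$ maximize $C$. The *Slater constant* is $\zeta=C(\pi^c)-b\in[0,H]$. As in LYV, maxima over actions and policies are taken to be attained, and all functions to be measurable. We write $\|\cdot\|$ for the supremum norm and $(PV)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}V(s')$. The notation $\tilde O$ hides logarithmic factors.

**Assumption 1 (Linear CMDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ whose range is compact and spans $\mathbb R^d$. The rewards $r$ and $c$ are linear in $\phi$, and $P(\cdot\mid s,a)=\langle\phi(s,a),\mu\rangle$ for a vector $\mu$ of signed measures.

In particular, $PV$ is linear in $\phi$ for every bounded $V$. Given $\varepsilon>0$, we seek a policy $\bar\pi$ that meets one of two objectives.

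**Relaxed feasibility:**
$$R(\bar\pi)\ge R(\pi^*)-\varepsilon\quad\text{and}\quad C(\bar\pi)\ge b-\varepsilon.\tag{1}$$

**Strict feasibility:**
$$R(\bar\pi)\ge R(\pi^*)-\varepsilon\quad\text{and}\quad C(\bar\pi)\ge b.\tag{2}$$

For (2) we assume, as LYV do, that $\zeta$ is positive and known. For (1) we need neither condition.

## 3. A Bisection Framework for Solving CMDPs

For $w\in[0,1]$, let $L_w=(1-w)R+wC$. This is the value for the reward $(1-w)r+wc$, which again lies in $[0,1]$. A *probe at $w$* consists of two oracle calls, and we call it *$f$-accurate* if both guarantees below hold.

**MDP-Solver** returns a policy $\pi_w$ with $L_w(\pi_w)\ge L_w(\pi)-f$ for every policy $\pi$.

**PolicyEvaluation** returns a number $\hat C_w$ with $|\hat C_w-C(\pi_w)|\le f$.

> **Algorithm 1: Bisection for CMDPs**
>
> **Input:** accuracy $f\in(0,H]$ and target $b'$.
>
> 1. Probe at $0$. If $\hat C_0\ge b'$, return $\pi_0$.
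> 2. Probe at $1$. If $\hat C_1<b'$, return $\pi_1$.
> 3. Set $u=0$ and $v=1$. While $v-u>f/H$, probe at $w=(u+v)/2$, and set $u\leftarrow w$ if $\hat C_w<b'$ and $v\leftarrow w$ otherwise.
> 4. Return the mixture $(1-p)\pi_u+p\,\pi_v$, where $p$ solves $(1-p)\hat C_u+p\,\hat C_v=b'$.

Step 3 preserves $\hat C_u<b'\le\hat C_v$, so $p\in(0,1]$. This does not require $\hat C_w$ to be monotone in $w$. The number of probes is at most
$$K=2+\lceil\log_2(H/f)\rceil .$$

The following meta-theorem is deterministic. It is proved in Appendix A.

**Theorem 1.** *Suppose that every probe is $f$-accurate, and let $\bar\pi$ be the output of Algorithm 1. If $b'=b-4f$, then*
$$R(\bar\pi)\ge R(\pi^*)-3f,\qquad C(\bar\pi)\ge b-5f.\qquad\textbf{(Relaxed feasibility)}$$
*If $b'=b+f$ and $f\le\zeta/5$, then*
$$R(\bar\pi)\ge R(\pi^*)-\frac{8fH}{\zeta},\qquad C(\bar\pi)\ge b.\qquad\textbf{(Strict feasibility)}$$

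For comparison, LYV obtain the errors $4f$, $6f$ and $16fH/\zeta$ after $4H^4/(\zeta f)^2$ rounds of oracle calls.

## 4. Instantiating the Framework for Linear CMDPs

### 4.1 Data collection on a core set

We use the same design oracle as LYV. Such designs exist by the Kiefer–Wolfowitz theory; see Lattimore et al. (2020).

**Assumption 2 (Optimal design).** We are given a distribution $\nu$ on a set $\mathcal Z\subseteq\mathcal S\times\mathcal A$ of size $\tilde O(d)$ such that $G=\sum_{y\in\mathcal Z}\nu(y)\phi(y)\phi(y)^\top$ is invertible and $\phi(x)^\top G^{-1}\phi(x)\le2d$ for all $x\in\mathcal S\times\mathcal A$.

Weighted least squares extends a function $z$ on $\mathcal Z$ to the function
$$(Wz)(x)=\sum_{y\in\mathcal Z}\nu(y)\,\phi(x)^\top G^{-1}\phi(y)\,z(y)$$
on $\mathcal S\times\mathcal A$. A *block* of data consists of independent samples $s'_{t,y,m}\sim P(\cdot\mid y)$ for $0\le t<T$, $y\in\mathcal Z$ and $1\le m\le M$. The samples with index $t$ define an estimate of $PV$:
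$$\hat P_tV=W\Big(y\mapsto\frac1M\sum_{m=1}^MV(s'_{t,y,m})\Big).$$

### 4.2 Instantiating both oracles: value iteration by increments

Let $\Pi$ be one of the two maps
$$(\Pi_{\max}Q)(s)=\max_aQ(s,a),\qquad(\Pi_\pi Q)(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}Q(s,a),$$
where $\pi$ is a stationary policy. Both are nonexpansive in $\|\cdot\|$. Exact value iteration, $Q_{t+1}=g+\gamma PV_t$ with $V_t=\Pi Q_t$, satisfies $Q_{t+1}-Q_t=\gamma P(V_t-V_{t-1})$. We replace $P$ by $\hat P_t$ in this identity.

> **Algorithm 2: Least-squares value iteration by increments**
>
> **Input:** a reward $g$ with values in $[0,1]$, a map $\Pi$, and one block of data.
>
> 1. Set $Q_0=g$, $V_0=\Pi g$ and $V_{-1}=0$.
> 2. For $t=0,\dots,T-1$, set $\;Q_{t+1}=Q_t+\gamma\hat P_t(V_t-V_{t-1})\;$ and $\;V_{t+1}=\Pi Q_{t+1}$.
> 3. Return $Q_T$ and $V_T$.

Each $Q_t-g$ is linear in $\phi$ and is stored as a vector in $\mathbb R^d$. The updates evaluate $V_t$ only at sampled states. The next lemma is proved in Appendix B.1.

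**Lemma 2.** *Let $f\in(0,1]$ and $\delta\in(0,1)$, and set*
$$T=\Big\lceil2H\log\frac{4H}f\Big\rceil,\qquad\iota=\log\frac{2(T+1)|\mathcal Z|}{\delta},\qquad M=\Big\lceil\frac{144\,dH^3\iota}{f^2}\Big\rceil.$$
*For any fixed $g$ and $\Pi$, the following holds with probability at least $1-\delta$.*

*(a) If $\Pi=\Pi_\pi$, then $\|V_T-V_g^\pi\|\le f/2$.*

*(b) If $\Pi=\Pi_{\max}$, then a policy $\pi$ that is greedy for $Q_T$ satisfies $\|V_g^*-V_g^\pi\|\le f$.*

Thus (b), with $g=(1-w)r+wc$, implements the MDP-Solver. Part (a), with $g=c$, $\pi=\pi_w$ and $\hat C_w=V_T(\rho)$, implements PolicyEvaluation.

### 4.3 Putting the pieces together

Draw $2K$ independent blocks in advance. Run Algorithm 1, answering each oracle call by Algorithm 2 on an unused block. This gives the main theorem, proved in Appendix B.2.

**Theorem 3 (Main theorem).** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With the block size of Lemma 2 for confidence parameter $\delta/(2K)$, the procedure above returns a mixture of at most two deterministic stationary policies, with the following guarantees.*

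*(i) For $f=\varepsilon/5$ and $b'=b-4f$, it uses $\tilde O\big(d^2H^4/\varepsilon^2\big)$ samples and achieves relaxed feasibility (1) with probability at least $1-\delta$.*

*(ii) For $f=\varepsilon\zeta/(8H)$ and $b'=b+f$, it uses $\tilde O\big(d^2H^6/(\varepsilon^2\zeta^2)\big)$ samples and achieves strict feasibility (2) with probability at least $1-\delta$.*

### 4.4 Discussion

**Why fresh data helps.** In LYV's algorithm, the multiplier and the policy under evaluation both depend on the shared buffer. Martingale bounds for a fixed reward and a fixed policy do not apply directly to such inputs. We make no claim about that shared-buffer implementation. Here the input to each call is independent of its block, so a union bound suffices.

LYV also explain that sharing data rules out variance-weighted solvers, whose designs change with the reward. Algorithm 1 has no such restriction, and Appendix C uses this.

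**Comparing with other multiplier searches.** The description of an optimal policy through two policies that are optimal for one multiplier goes back to Beutler and Ross (1985). One-dimensional searches have been used for planning in CMDPs (Khairy et al., 2020) and for entropy-regularized CMDPs (Ying et al., 2021). Zhou (2026) uses a price search for online linear CMDPs without strict feasibility. Bisecting with an approximate oracle and combining the two bracketing solutions is familiar from the $k$-median algorithm of Jain and Vazirani (2001). Mixing $\pi^*$ with a Slater policy to gain slack is also standard; see, for example, Lu (2026).

What Theorem 1 adds is the error accounting for noisy oracles. Aiming $4f$ below the comparator makes the factor $1-u$ cancel in Appendix A, so no bound on the optimal multiplier is needed.

**Comparing with other variance-reduced methods.** Estimating successive differences is the recursive variance reduction of Nguyen et al. (2017), brought to tabular value iteration by Jin et al. (2024). Lee et al. (2025) combine it with anchoring and a martingale bound to control the Bellman residual. Theirs is the closest analysis to Lemma 2.

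`LS-MDVI` also regresses on differences, and our induction parallels the boundedness lemma that LYV adapt from Kitamura et al. (2023). There the differences have size $O(H)$ and the iterates are averaged over $O(H^2/f)$ steps. Here they start at size one and decay, so the last of $\tilde O(H)$ iterates suffices. The extrapolation bound (4) below is from Lattimore et al. (2020). The passage from a residual to a greedy policy is classical (Williams and Baird, 1993).

## 5. Conclusion

The sample complexity bounds for linear CMDPs follow from a bisection argument and one Bellman residual estimate. The reduction uses nothing about the dynamics, so it applies to any model class that has a solver and a policy evaluator. It does rely on there being a single constraint. An equally short argument for several constraints would be of interest.

---

# Supplementary material

## A. Proof of Theorem 1

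Let $\pi$ be any policy with $C(\pi)\ge b'+4f$. We claim that
$$R(\bar\pi)\ge R(\pi)-3f\qquad\text{and}\qquad C(\bar\pi)\ge b'-f.\tag{3}$$

If the algorithm stops in Step 1, then (3) holds because $L_0=R$ and $\hat C_0\ge b'$. It cannot stop in Step 2, because $L_1=C$ gives $\hat C_1\ge C(\pi)-2f>b'$.

Otherwise it reaches Step 4. The choice of $p$ gives $|C(\bar\pi)-b'|\le f$. This proves the second half of (3), and it also shows that $C(\pi)-C(\bar\pi)\ge3f$.

For every policy we have $|L_u-L_v|=(v-u)|R-C|\le f$. Hence
$$L_u(\pi_v)\ge L_v(\pi_v)-f\ge L_v(\pi)-2f\ge L_u(\pi)-3f.$$
The same lower bound holds for $L_u(\pi_u)$, and therefore for $L_u(\bar\pi)$. Expanding $L_u$ gives
$$(1-u)\big(R(\pi)-R(\bar\pi)\big)\le3f-u\big(C(\pi)-C(\bar\pi)\big)\le3f(1-u).$$
Since $u<v\le1$, we may divide by $1-u$. This proves (3).

*Relaxed feasibility.* Here $b'+4f=b$. Apply (3) with $\pi=\pi^*$.

*Strict feasibility.* Let $\alpha=5f/\zeta\le1$ and $\pi=(1-\alpha)\pi^*+\alpha\pi^c$. Then $C(\pi)\ge b+\alpha\zeta=b'+4f$ and $R(\pi)\ge R(\pi^*)-\alpha H$. By (3), $C(\bar\pi)\ge b$ and
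$$R(\pi^*)-R(\bar\pi)\le\frac{5fH}\zeta+3f\le\frac{8fH}\zeta,$$
where the last step uses $\zeta\le H$. ∎

## B. Proofs for Section 4

We use the Azuma–Hoeffding inequality in the following form. Let $X_1,\dots,X_n$ be martingale differences such that, given the past, $X_i$ lies in an interval of deterministic length $\ell_i$. Then $|\sum_iX_i|\le(\frac\iota2\sum_i\ell_i^2)^{1/2}$ with probability at least $1-2e^{-\iota}$.

### B.1 Proof of Lemma 2

Put
$$D_t=V_t-V_{t-1},\qquad\kappa=1-\frac1{2H},\qquad\sigma=2\sqrt{d\iota/M}\le\frac f{6H^{3/2}}.$$
The parameters satisfy $\gamma+\sigma\le\kappa$, $\ \kappa^T\le f/(4H)$ and $\sigma\sqrt{2H}\le f/(4H)$.

**The noise is small.** By the definition of $G$, the map $W$ reproduces every function that is linear in $\phi$, and in particular every $PV$. Also, $\sum_y\nu(y)\big(\phi(x)^\top G^{-1}\phi(y)\big)^2=\phi(x)^\top G^{-1}\phi(x)\le2d$, so Cauchy–Schwarz gives
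$$\|Wz\|\le\sqrt{2d}\,\max_{y\in\mathcal Z}|z(y)|.\tag{4}$$

For $y\in\mathcal Z$ and $0\le t<T$, define
$$\xi_t(y)=\mathbf 1\{\|D_t\|\le\kappa^t\}\sum_{m=1}^M\frac{D_t(s'_{t,y,m})-(PD_t)(y)}M.$$
The function $D_t$ depends only on samples with index less than $t$. So, for fixed $y$, the summands (including the indicator) are martingale differences in the lexicographic order of $(t,m)$. Given the past, each lies in an interval of length $2\kappa^t/M$.

Let $I$ be either one of the $T$ singletons or the whole set $\{0,\dots,T-1\}$. Apply Azuma–Hoeffding to $\sum_{t\in I}\xi_t(y)$, take a union bound over the at most $(T+1)|\mathcal Z|$ pairs $(I,y)$, and use (4). Since $\sum_t\kappa^{2t}\le2H$, with probability at least $1-\delta$ we have
$$\|W\xi_t\|\le\sigma\kappa^t\ \text{ for all }t<T,\qquad\Big\|\sum_{t<T}W\xi_t\Big\|\le\sigma\sqrt{2H}.\tag{5}$$
Assume (5) from now on.

**The increments decay.** We show by induction that $\|D_t\|\le\kappa^t$ for $0\le t\le T$. First, $\|D_0\|=\|\Pi g\|\le1$. If the bound holds at some $t<T$, then the indicator in $\xi_t$ equals one. Since $W$ reproduces $PD_t$, we get
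$$Q_{t+1}-Q_t=\gamma\hat P_tD_t=\gamma PD_t+\gamma W\xi_t.\tag{6}$$
As $\Pi$ is nonexpansive, $\|D_{t+1}\|\le\|Q_{t+1}-Q_t\|\le(\gamma+\sigma)\kappa^t\le\kappa^{t+1}$.

**The residual is small.** Summing (6) over $t<T$ gives $Q_T=g+\gamma PV_{T-1}+\gamma\sum_{t<T}W\xi_t$. Therefore
$$\|g+\gamma P\Pi Q_T-Q_T\|=\gamma\Big\|PD_T-\sum_{t<T}W\xi_t\Big\|\le\kappa^T+\sigma\sqrt{2H}\le\frac f{2H}.\tag{7}$$
The Bellman operator $Q\mapsto g+\gamma P\Pi Q$ is a $\gamma$-contraction. So (7) places $Q_T$ within $f/2$ of its fixed point, which is $Q_g^\pi$ for $\Pi_\pi$ and $Q_g^*$ for $\Pi_{\max}$. Applying $\Pi$ proves (a), and in case (b) it gives $\|V_T-V_g^*\|\le f/2$.

In case (b), the greedy policy $\pi$ satisfies $\Pi_\pi Q_T=\Pi_{\max}Q_T=V_T$. Thus (7) also holds with $\Pi_\pi$ in place of $\Pi_{\max}$, and the same argument gives $\|V_T-V_g^\pi\|\le f/2$. The triangle inequality proves (b). ∎

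### B.2 Proof of Theorem 3

In both settings $f\le1$, and in the strict setting $f\le\zeta/5$. The input to each oracle call is determined by earlier blocks. Conditionally on those blocks, Lemma 2 shows that the call fails with probability at most $\delta/(2K)$. Hence all probes are $f$-accurate with probability at least $1-\delta$, and Theorem 1 gives (1) or (2), respectively.

The number of samples is $2K\cdot TM|\mathcal Z|=\tilde O(d^2H^4/f^2)$. Substituting the two values of $f$ gives the stated bounds. ∎

## C. Instantiating the Framework with Minimax-Optimal Solvers

This appendix is the only place where we use published sample complexity results. Each solver below returns, with probability at least $1-\delta$, a policy that is $f$-optimal at every state.

- **Linear MDPs** (Kitamura et al., 2023, Section 5). Let Assumption 1 hold with $\mathcal A$ finite. Suppose that designs as in Assumption 2 are available for the features $\phi/h$, for every bounded positive function $h$. For $f\le1/H$, `VWLS-MDVI` uses $\tilde O(d^2H^3/f^2)$ samples. Its output is non-stationary.
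- **Tabular MDPs** (Li et al., 2020, Theorem 1). For $f\le H$, perturbed model-based planning uses $\tilde O(|\mathcal S||\mathcal A|H^3/f^2)$ samples.

**Corollary 4.** *Let $\varepsilon\in(0,1]$. In the linear setting just described, with probability at least $1-\delta$,*

- *objective (1) can be met with $\tilde O(d^2H^3/\varepsilon^2)$ samples if $\varepsilon\le5/H$;*
- *objective (2) can be met with $\tilde O(d^2H^5/(\varepsilon^2\zeta^2))$ samples if $\varepsilon\zeta\le8$.*

*For tabular CMDPs, the same bounds hold with $|\mathcal S||\mathcal A|$ in place of $d^2$, for all $\varepsilon\in(0,1]$.*

*Proof.* Run Algorithm 1 with $f$ and $b'$ as in Theorem 3, and put $\delta'=\delta/(2K)$. At each probe, call the relevant solver on fresh samples with confidence parameter $\delta'$. The restrictions on $\varepsilon$ in the linear case say exactly that $f\le1/H$.

Compute $\hat C_w$ as the mean discounted $c$-return of $\lceil2H^2f^{-2}\log(2/\delta')\rceil$ independent rollouts of $\pi_w$ from $\rho$, each of length $\lceil H\log(2H/f)\rceil$. The truncation bias is at most $f/2$. By Hoeffding's inequality, the sampling error is at most $f/2$ with probability at least $1-\delta'$. Each evaluation costs $\tilde O(H^3/f^2)$ samples. A union bound and Theorem 1 finish the proof. ∎

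Up to logarithmic factors, the linear rates equal the lower bounds stated by Weisz et al. (2022) for unconstrained MDPs and by LYV for strict feasibility.

## D. The Meta-Theorem for Projected Dual Descent

LYV state their meta-theorem for a particular gradient method. Comparing directly with $\pi^c$ also proves that statement, with its original parameters and without duality. The telescoping bound on the violation is the usual virtual-queue argument (Neely, 2010).

**Proposition 5 (LYV's meta-theorem).** *Let $\zeta>0$, $U=2H/\zeta$, $N\ge U^2H^2/f^2$, $\eta=U/(H\sqrt N)$ and $\lambda_0=0$. For $0\le k<N$, suppose that $\pi_k$ maximizes $R+\lambda_kC$ up to $(1+\lambda_k)f$ and that $|\hat C_k-C(\pi_k)|\le f$. Let $\lambda_{k+1}$ be the projection of $\lambda_k-\eta(\hat C_k-b')$ onto $[0,U]$, and let $\bar\pi$ be the uniform mixture of the $\pi_k$.*

- *If $b'=b-2f$, then $R(\bar\pi)\ge R(\pi^*)-4f$ and $C(\bar\pi)\ge b-6f$.*
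- *If $b'=b+4f$ and $f\le\zeta/6$, then $R(\bar\pi)\ge R(\pi^*)-16fH/\zeta$ and $C(\bar\pi)\ge b$.*

*Proof.* We may assume $f\le H/4$: otherwise the first claim is trivial and the second does not apply. Then $\Delta_k=\hat C_k-b'$ satisfies $|\Delta_k|\le2H$. We also have $U\ge2$, $\eta\le f/H^2$ and $U/(N\eta)\le f/2$.

*Reward.* Let $\pi$ satisfy $C(\pi)\ge b'+2f$. The oracle guarantees give $R(\pi)-R(\pi_k)\le f+\lambda_k\Delta_k$. Summing
$$\lambda_{k+1}^2\le\lambda_k^2-2\eta\lambda_k\Delta_k+4\eta^2H^2$$
gives $\frac1N\sum_k\lambda_k\Delta_k\le2\eta H^2\le2f$. Hence $R(\bar\pi)\ge R(\pi)-3f$. The two reward bounds follow by taking $\pi=\pi^*$ and $\pi=(1-\alpha)\pi^*+\alpha\pi^c$ with $\alpha=6f/\zeta$, respectively.

*Constraint.* It suffices to prove that, for every $k$,
$$C(\pi_k)\ge b'-\tfrac72f-(\lambda_{k+1}-\lambda_k)/\eta.\tag{8}$$
Indeed, averaging (8) gives $C(\bar\pi)\ge b'-4f$, which is the claim in both cases.

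If $\lambda_k-\eta\Delta_k\le U$, then $\lambda_{k+1}\ge\lambda_k-\eta\Delta_k$, and (8) follows from $C(\pi_k)\ge b'-f+\Delta_k$.

Otherwise $\lambda_{k+1}=U\ge\lambda_k\ge U-2f/H\ge U(1-f/H)$. Comparing $\pi_k$ with $\pi^c$ then gives
$$C(\pi_k)\ge b+\zeta-f-\frac{H+f}{\lambda_k}\ge b+\zeta-f-\frac\zeta2\cdot\frac{H+f}{H-f}.$$
In the first case, $f\le H/4$ makes the right side at least $b-f$. In the second case, $f\le\zeta/6\le H/6$ makes it at least $b+\frac3{10}\zeta-f\ge b+\frac45f$. Both exceed $b'-\frac72f$, which proves (8). ∎
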